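# Secure Private Information Retrieval from Colluding Databases with Eavesdroppers and Groupwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In T-EPIR, a user retrieves one of $K$ messages replicated at $N$ databases. Any $T$ colluding databases must learn nothing about the desired index, and an eavesdropper on any $E$ links must learn nothing about the messages. The known capacity assumes a key shared by all databases. We ask what is possible when each key is shared by only $G$ of them. Let $q_t=1-\binom{N-t}{G}/\binom NG$ and $C_1=1-\frac{E}{Nq_E}$. When $E\ge T$, the capacity is $C_1$. When $E<T$, the capacity tends to $(1-\beta)C_1$ as $K\to\infty$, where $\beta=\frac{Tq_E-Eq_T}{Nq_E-E}$. For $E<T$ and every finite $K$, the best rate of *additive* schemes, a class containing all linear schemes, is exactly $C_1/(1+\beta+\dots+\beta^{K-1})$. The converse rests on a strengthening of Han's inequality. For three databases with pairwise keys and two messages of unequal lengths, we construct a scheme with vanishing error that downloads strictly less than every additive scheme. For equal lengths and finite $K$, the unrestricted capacity when $E<T<N$ and $G\le N-E$ is bounded here but remains open.

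## I. Introduction

A user who reads a record from a remote database may want to hide which record it is. Private information retrieval (PIR) achieves this by replicating the data at several databases that do not all collude [1]. The owner of the data may in turn want to hide it from a third party who taps some of the links. For this purpose the databases mask their answers with shared randomness.

Sun and Jafar found the capacity of PIR [2], and of PIR with $T$ colluding databases [3]. Wang and Skoglund [4] added an eavesdropper on $E$ links and named the problem T-EPIR. They gave the capacity $1-\frac EN$ for $E\ge T$, and bounds for $E<T$. Wang, Sun and Skoglund [5] closed the gap, showing that for $E<T$ the capacity is
$$\Big(1-\frac EN\Big)\big(1+\beta_0+\dots+\beta_0^{K-1}\big)^{-1},\qquad \beta_0=\frac{T-E}{N-E}.\tag{1}$$
Arbitrary collusion and eavesdropping patterns are treated for symmetric PIR in [6]. In [4]–[6], one key is known to every database. In [7] no shared key is needed, but the eavesdropper sees only a fraction of each answer.

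Another series of works restricts who holds which key. Zhao and Sun [8] study secure summation when every $G$ users share an independent key, and we borrow their key model. Meel and Ulukus [9] study symmetric PIR when messages and keys are placed on the edges of a graph, without collusion or eavesdroppers.

In T-EPIR, privacy rests on the databases being separate, yet secrecy rests on all of them holding the same secret. In this work we remove the second assumption and let each key be shared by only $G$ databases. We find the capacity when $E\ge T$ and its limit as $K\to\infty$ when $E<T$. For every finite $K$, the capacity with a global key is retained if and only if $G>N-E$. We also find the exact capacity of additive schemes for all parameters, and $G=N$ recovers (1).

The converse technique of [5] does not give this additive capacity, so we prove a stronger inequality for additive schemes. That inequality fails for general schemes. We exploit the failure to beat all additive schemes, and hence all linear ones, in an instance with unequal message lengths. Nonlinear codes are known to help PIR when storage is limited [10], [11]. Here every database stores everything, and the gain is in the download alone.

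## II. Model

### A. Notation

Let $[m:n]=\{m,\dots,n\}$, and write $A_{\mathcal S}=(A_n)_{n\in\mathcal S}$ for random variables. We set $\binom nk=0$ unless $0\le k\le n$. Logarithms are binary. A *group* is a $G$-subset $g$ of $[1:N]$. A uniformly random $t$-subset of $[1:N]$ misses or meets a given group with probabilities
$$p_t=\binom{N-t}{G}\Big/\binom NG,\qquad q_t=1-p_t .$$

### B. Problem Description

Throughout, $K\ge2$, $1\le T\le N$, $1\le E<N$ and $2\le G\le N$. All alphabets are finite.

**Replicated databases:** Each database stores independent uniform messages $W=(W_1,\dots,W_K)$, where $H(W_k)=L_k$. Unless stated otherwise, $L_k=L$ for all $k$.

**Groupwise keys:** Each group $g$ has a key $S_g$ of arbitrary size, known only to the databases in $g$. The keys are mutually independent and independent of $W$. Their collection is denoted by $S$. Randomness held by fewer than $G$ databases can be treated as part of a group's key.

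**User queries:** To retrieve $W_k$, the user sends $Q_n^{[k]}$ to database $n$. The collection $\mathcal Q$ of all queries, for all $n$ and $k$, is independent of $(W,S)$.

**Database answers:** The answer $A_n^{[k]}$ is a function of $Q_n^{[k]}$, $W$ and $(S_g)_{g\ni n}$.

**T-EPIR:** The user must decode $W_k$ from $A^{[k]}_{[1:N]}$ and $\mathcal Q$, with error probability vanishing as the message lengths grow. Two constraints must hold exactly.

- *User-privacy:* for $|\mathcal T|=T$, the law of $Q^{[k]}_{\mathcal T}$ does not depend on $k$. The same then holds for $(Q^{[k]}_{\mathcal T},A^{[k]}_{\mathcal T},W,S)$.
- *System-privacy:* for $|\mathcal E|=E$ and all $k$, $I(W;Q^{[k]}_{\mathcal E},A^{[k]}_{\mathcal E})=0$.

**Definition 1.** The download is $D=\sum_nH(A_n^{[k]})$, which does not depend on $k$. The rate is $L/D$ and the secrecy rate is $\rho=H(S)/L$. The capacity $C$ is the supremum of achievable rates. Bounds on these quantities are understood in the limit of long messages.

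**Definition 2.** A scheme is *additive* if the keys are uniform vectors over a finite field and
$$A_n^{[k]}=\psi_n(Q_n^{[k]},W)+\sum_{g\ni n}\mathbf M_{n,g}(Q_n^{[k]})\,S_g,$$
where $\psi_n$ is an arbitrary function and the matrices depend only on the query. It is *linear* if $\psi_n$ is also linear in $W$.

## III. Main Result

Define
$$C_1=1-\frac{E}{Nq_E},\qquad C_\infty=1-\frac TN-\frac{Ep_T}{Nq_E},\qquad \beta=1-\frac{C_\infty}{C_1}=\frac{Tq_E-Eq_T}{Nq_E-E}.$$
The sequence $q_t$ is concave, with $q_0=0$, $q_2<2q_1$ and $q_N=1$. It follows that $C_1>0$, and that $0<\beta\le\beta_0$ when $E<T$. For $0<x\le1$, let
$$R(x)=C_\infty+\frac{C_1-C_\infty}{1+x^{-1}+\dots+x^{-(K-1)}}.$$

**Theorem 1 (Capacity when $E\ge T$).** *For T-EPIR with groupwise keys and $E\ge T$, the capacity is $C=C_1$, and $\rho\ge(1-C_1)/C_1$. A linear zero-error scheme attains both values.*

**Theorem 2 (Outer bound when $E<T$).** *For T-EPIR with groupwise keys and $E<T$, we have $C\le R(\beta_0)$ and $\rho\ge(1-C_1)/R(\beta_0)$.*

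**Theorem 3 (Capacity of additive schemes when $E<T$).** *For $E<T$, the largest rate of additive schemes is*
$$R(\beta)=\frac{C_1}{1+\beta+\dots+\beta^{K-1}},$$
*and their smallest secrecy rate is $(1-C_1)/R(\beta)$. A linear zero-error scheme attains both values. For arbitrary message lengths, additive schemes satisfy*
$$L_1+\beta L_2+\dots+\beta^{K-1}L_K\le(1+o(1))\,C_1D.\tag{2}$$

*Remark:* The converses are proved in Sections IV and V, and the schemes are given in Section VI. For $E<T$, Theorems 2 and 3 give $R(\beta)\le C\le R(\beta_0)$ with no restriction on the scheme. We discuss four cases.

- Case 1 ($G>N-E$): Here $q_E=q_T=1$, so $\beta=\beta_0$ and both bounds equal (1). If instead $G\le N-E$, then $C_1<1-\frac EN$ and $C_\infty\le1-\frac TN$, so $R(\beta_0)$ is strictly smaller than (1). Theorem 1 gives the same threshold for $E\ge T$.
- Case 2 ($K\to\infty$): Both bounds tend to $C_\infty$. This limit equals $1-\frac TN$ if and only if $G>N-T$.
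- Case 3 ($T=N$): Both bounds equal $C_1/K$.
- Case 4 ($G=2$): With pairwise keys, $C_1=\frac{N-E}{2N-E-1}$ and $\beta=\frac{T(T-E)}{N(N-E)}$. For fixed $E$ and $T$, the capacity tends to $\frac12$ as $N\to\infty$.

The table shows the bounds for $N=5$, $T=3$, $E=1$, $K=2$.

| $G$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Additive capacity $R(\beta)$ | 0.385 | 0.476 | 0.511 | 0.533 |
| Outer bound $R(\beta_0)$ | 0.400 | 0.489 | 0.517 | 0.533 |

**Theorem 4 (Non-additive gain for unequal lengths).** *Let $N=3$, $K=T=G=2$, $E=1$, and let the messages have $39m$ and $16m$ bits. As $m\to\infty$, additive schemes need $D\ge(\frac{266}{3}-o(1))m$, where $\frac{266}3>88.66$. There is a non-additive scheme with vanishing error and $D\le 88.56\,m+12$.*

*Remark:* The proof is in Section VII. It shows that (2) is false for general schemes. It does not decide whether $C>R(\beta)$ can occur for equal lengths.

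## IV. Outer Bound for All Schemes

Let $F_j^k(t)$ be the average of $H(A^{[k]}_{\mathcal S}\mid W_{[1:j]},\mathcal Q)$ over all $t$-sets $\mathcal S$. Let $L_k'=I(W_k;A^{[k]}_{[1:N]}\mid\mathcal Q)$, which is $(1-o(1))L_k$ by Fano's inequality. In each of the entropies above, $\mathcal Q$ can be replaced by $Q^{[k]}_{\mathcal S}$. As in [4], [5], we therefore have the following facts.

- (P1) For $t\le T$, $F_j^k(t)$ does not depend on $k$, by user-privacy.
- (P2) $F_j^k(E)$ does not depend on $j$, by system-privacy.
- (P3) $F_j^k(t)$ is concave in $t$ and vanishes at $0$ (Han's inequality [12]).
- (P4) $F_{k-1}^k(N)\ge L_k'+F_k^k(N)$, by independence of the messages.

The keys enter through the next lemma, which is a form of Shearer's inequality [13].

**Lemma 5.** *For all $k$ and $t$, $F_K^k(t)\le q_tF_K^k(N)$.*

*Proof.* Condition throughout on $(W,\mathcal Q)$, and write $A=A^{[k]}_{[1:N]}$. Order the groups and put $c_g=I(S_g;A,(S_{g'})_{g'<g})$. The keys are independent and determine $A$, so $\sum_gc_g=H(A)$. Let $\mathcal G$ be the set of groups meeting $\mathcal S$. Since $A_{\mathcal S}$ is a function of $S_{\mathcal G}$, the chain rule gives
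$$H(A_{\mathcal S})\le I(S_{\mathcal G};A)\le\sum_{g\in\mathcal G}c_g .$$
Averaging over $\mathcal S$ proves the claim. ∎

### A. A bound for every $T$

Put $Z=F_0^1(E)/q_E$. By Lemma 5, (P2) and (P3),
$$H(S)\ge F_K^1(N)\ge Z\ge(1-C_1)F_0^1(N).\tag{3}$$
By (P4), $F_0^1(N)\ge L_1'+F_K^1(N)$. Hence $L_1'\le C_1F_0^1(N)\le C_1D$. Substituting into (3) bounds $H(S)$, and the converse of Theorem 1 follows.

### B. The recursion when $E<T$

Now (P1) applies to $E$-sets, so $F_j^k(E)=q_EZ$ for all $j,k$, and Lemma 5 gives $F_K^k(N)\ge Z$. Define
$$u_k=F_{k-1}^k(N)-Z .$$
Then $u_K\ge L_K'$ by (P4), and $u_1\le C_1F_0^1(N)$ by (3).

The difference $F_k^k(N)-F_k^k(T)$ is the average of $H(A^{[k]}_{[1:N]}\mid A^{[k]}_{\mathcal T},W_{[1:k]},\mathcal Q)$. Conditioning on the remaining messages and applying Lemma 5 gives
$$F_k^k(N)-F_k^k(T)\ge F_K^k(N)-F_K^k(T)\ge p_TZ .$$
With (P4) and (P1), we obtain for $k<K$
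$$u_k\ge L_k'+F_k^{k+1}(T)-q_TZ.\tag{4}$$

By (P3), $F_k^{k+1}(T)\ge(1-\beta_0)q_EZ+\beta_0(u_{k+1}+Z)$. Hence
$$u_k\ge L_k'+\beta_0u_{k+1}-\eta Z,\qquad \eta=(1-\beta_0)p_E-p_T .$$
Let $s=\sum_{i=0}^{K-2}\beta_0^i$ and $L'=\min_kL_k'$. Iterating gives
$$F_0^1(N)\ge(s+\beta_0^{K-1})L'+(1-\eta s)Z .$$
Since $\eta s\le(1-\beta_0)s\le1$, we may substitute the lower bound on $Z$ from (3). Using $(1-C_1)\eta=C_\infty-(1-\beta_0)C_1$, we get
$$\frac{L'}{F_0^1(N)}\le\frac{sC_\infty+\beta_0^{K-1}C_1}{s+\beta_0^{K-1}}=R(\beta_0).$$
Together with $F_0^1(N)\le D$ and (3), this proves Theorem 2. ∎

## V. Outer Bound for Additive Schemes when $E<T$

We show that in an additive scheme each function $f=F_j^k$ satisfies
$$f(T)-\frac{q_T}{q_E}f(E)\ \ge\ \beta\Big(f(N)-\frac{f(E)}{q_E}\Big).\tag{5}$$
Then (4) becomes $u_k\ge L_k'+\beta u_{k+1}$, so
$$\sum_k\beta^{k-1}L'_k\le u_1\le C_1F_0^1(N).$$
With $F_0^1(N)\le D$ and (3), this gives all the converse statements of Theorem 3.

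For $T=N$, (5) is an identity, so assume $E<T<N$. Then (5) rearranges to
$$\frac{f(E)}E-\frac{f(T)}T\le\kappa\Big(\frac{f(T)}T-\frac{f(N)}N\Big),\qquad\kappa=\frac{q_E/E-q_T/T}{q_T/T-1/N}.\tag{6}$$
For $G=N$ this is (P3). For $N=3$, $T=G=2$, $E=1$ it reads $I(A_1;A_2)\le I(A_1;A_2\mid A_3)$. That condition is familiar from the triangle network, where it holds for linear constructions but not in general [14].

We first prove a combinatorial lemma. We then prove (6) for ranks, and finally pass to additive schemes.

### A. A comparison for increasing families

Fix a group $g$, and let $J_t$ be a uniform $t$-subset of $[1:N]$. Let $\varphi$ be concave and nondecreasing on $[1:G]$ with $\varphi(1)=0<\varphi(2)$, and put $\varphi(0)=0$. For a function $\xi$ on subsets of $[1:N]$, define
$$\mu(\xi)=\mathbb E\big[\xi(J_T)\,\varphi(|J_T\cap g|)\big],\qquad\nu(\xi)=\sum_{t=T+1}^N\frac{\mathbb E\,\xi(J_t)}{t(t-1)}.$$
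Let $\xi^*(J)=\mathbf 1[\,|J\cap g|\ge2\,]$.

**Lemma 6.** *Let $2\le T<N$. Then $\nu(\xi^*)=q_T/T-1/N$. If $\xi\le\xi^*$ is $\{0,1\}$-valued and increasing under inclusion, then $\mu(\xi)/\mu(\xi^*)\le\nu(\xi)/\nu(\xi^*)$.*

*Proof.* Let $h(w)=\binom Gw\binom{N-G}{T-w}/\binom NT$. Sums over $w$ run over $[1:G]$ unless indicated.

*Step 1: rewriting $\nu$.* Let $J_t$ consist of the first $t$ entries of a uniform permutation $(v_1,\dots,v_N)$, and put $w_t=|J_t\cap g|$. Given $J_t$, the event $v_1,v_t\in g$ has probability $\frac{w_t(w_t-1)}{t(t-1)}$. Hence
$$\nu(\xi)=\mathbb E\Big[\mathbf 1[v_1\in g]\sum_{t>T:\ v_t\in g}\frac{\xi(J_t)}{w_t(w_t-1)}\Big].$$
The event $\{v_1\in g,\ w_T=w\}$ has probability $wh(w)/T$. On this event the inner sum has exactly one term with $w_t=c$ for each $c\in[w+1:G]$. The corresponding $J_t$ contains $J_T\cup(J_t\cap g)$. By symmetry, that subset is uniform among the sets with $c$ elements inside $g$ and $T-w$ outside.

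Let $x(c,y)$ be the mean of $\xi$ over sets with $c$ elements inside $g$ and $y$ outside. It is nondecreasing in both arguments. Put $x_i=x(i,T-i)$ if $h(i)>0$, and $x_i=0$ otherwise. If $h(w)>0$ and $w\le i\le c$, then $x(c,T-w)\ge x_i$. Therefore
$$T\nu(\xi)\ge\sum_{1\le w<c\le G}\frac{wh(w)}{c(c-1)}\max_{w\le i\le c}x_i,\qquad \mu(\xi)=\sum_wh(w)\varphi(w)x_w.\tag{7}$$
For $\xi^*$, every numerator in the inner sum equals $1$. Since $\sum_{c=w+1}^j\frac{w}{c(c-1)}=1-\frac wj$, we get
$$T\nu(\xi^*)=\sum_wh(w)\Big(1-\frac wG\Big)=q_T-\frac TN .$$

*Step 2: reduction to initial intervals.* Put $\Lambda=T\nu(\xi^*)/\mu(\xi^*)>0$. It suffices to show that the first sum in (7) is at least $\Lambda$ times the second, for all $x_1,\dots,x_G\in[0,1]$. By integrating over level sets, we may assume $x_i\in\{0,1\}$.

Equality holds when all $x_i=1$. Each maximal interval $[i:j]$ of zeros lowers the two sums by $\sum_{w=i}^jh(w)(1-w/j)$ and $\sum_{w=i}^jh(w)\varphi(w)$, respectively. So we need
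$$\sum_{w=i}^jh(w)\Big[1-\frac wj-\Lambda\varphi(w)\Big]\le0.\tag{8}$$
The bracket decreases in $w$. If it is nonpositive at $w=i$, then (8) is clear. Otherwise, extending the sum down to $w=1$ cannot decrease it. So assume $i=1$, in which case (8) reads
$$\frac{\sum_{w\le j}h(w)(1-w/j)}{\sum_wh(w)(1-w/G)}\le\frac{\sum_{w\le j}h(w)\varphi(w)}{\sum_wh(w)\varphi(w)}.$$
By concavity, $\varphi(w)/(w-1)$ is nonincreasing for $w\ge2$. Replacing $\varphi(w)$ by $w-1$ therefore does not increase the right side. We may thus assume $\varphi(w)=w-1$, with $\Lambda$ defined accordingly.

*Step 3: a single sign change.* Let $\Delta(j)$ be the left side of (8) with $i=1$. Then $\Delta(1)=\Delta(G)=0$. Put $\theta(0)=0$ and, for $1\le j<G$,
$$\theta(j)=j(j+1)\big(\Delta(j+1)-\Delta(j)\big)=\sum_{w\le j}wh(w)-\Lambda j^2(j+1)h(j+1).$$
With $m=N-G-T+1$, the weights satisfy
$$(j+1)(m+j)\,h(j+1)=(G-j)(T-j)\,h(j).\tag{9}$$
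If $m+j\le0$, then $h(j)=0$ and so $\theta(j)\le\theta(j-1)$. If $m+j>0$, then (9) gives
$$\theta(j)-\theta(j-1)=\frac{jh(j)}{m+j}\chi(j),$$
where
$$\chi(j)=(m+j)\big(1+\Lambda(j-1)^2\big)-\Lambda j(G-j)(T-j).$$
The cubic terms cancel, so $\chi$ is a quadratic with leading coefficient $\Lambda(N-1)>0$.

Moreover, $\chi(1)=m+1-\Lambda(G-1)(T-1)\le0$. This is clear if $m+1\le0$. Otherwise it follows from (9), because
$$\sum_w(w-1)h(w)=\sum_{w<G}\frac{w}{w+1}\cdot\frac{T-w}{m+w}(G-w)h(w)\le\frac{(G-1)(T-1)}{m+1}\sum_wh(w)\Big(1-\frac wG\Big).$$

Hence, on $j\ge1$, once $\chi$ is positive it stays positive. The increments of $\theta$ are thus first nonpositive and then nonnegative. Since $\theta(0)=0$, the same holds for $\theta$ itself. So $\Delta$ is first nonincreasing and then nondecreasing. It vanishes at both ends of $[1:G]$, and therefore $\Delta\le0$. ∎

### B. The inequality for ranks

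Consider vectors whose coordinates are either message coordinates or key coordinates. Each key coordinate $r$ belongs to a group $g_r$. Let $\tau$ be the map that deletes the message coordinates.

**Lemma 7.** *Let $X_1,\dots,X_N$ be subspaces such that $X_n$ vanishes on every key coordinate $r$ with $n\notin g_r$. Write $X_J=\sum_{n\in J}X_n$. Suppose that $\tau$ is injective on $X_{\mathcal E}$ whenever $|\mathcal E|=E$. Then $f(t)=\mathbb E\dim X_{J_t}$ satisfies (6).*

*Proof.* For $n\in J$, put $X_n^J=X_n\cap X_{J\setminus\{n\}}$, and let $O_J=\sum_{n\in J}X_n^J$. The space $O_J$ increases with $J$. It lies in $X_{J\setminus\{n\}}$ for every $n\in J$.

Choose a complement $Y_n$ of $X_n^J$ in $X_n$, so that $\dim Y_n=\dim X_J-\dim X_{J\setminus\{n\}}$. If $o+\sum_{n\in J}y_n=0$ with $o\in O_J$ and $y_n\in Y_n$, then each $y_n$ lies in $X_n^J$ and so is zero. Thus, for $\mathcal E\subset J$,
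$$X_J=O_J\oplus\bigoplus_{n\in J}Y_n,\qquad X_{\mathcal E}=\Big(\sum_{n\in\mathcal E}X_n^J\Big)\oplus\bigoplus_{n\in\mathcal E}Y_n.\tag{10}$$

Order the key coordinates. A *pivot* of a subspace is the first nonzero position of one of its nonzero vectors. The number of pivots equals the dimension, and the pivot set increases with the subspace. Let $\xi_r(J)$ indicate that $r$ is a pivot of $\tau O_J$. Then $\xi_r$ is increasing. If $J\cap g_r\subset\{n\}$ for some $n\in J$, then $O_J\subset X_{J\setminus\{n\}}$ vanishes on $r$, so $\xi_r(J)=0$. Hence Lemma 6 applies to $\xi_r$ with the group $g_r$.

Averaging the first identity in (10) gives $\mathbb E\dim O_{J_t}=tf(t-1)-(t-1)f(t)$. Dividing by $t(t-1)$ and telescoping,
$$\frac{f(T)}T-\frac{f(N)}N=\sum_{t>T}\frac{\mathbb E\dim O_{J_t}}{t(t-1)}\ge\sum_r\nu(\xi_r).\tag{11}$$

Now let $J=J_T$, and let $\mathcal E$ be a uniform $E$-subset of $J$. The map $\tau$ preserves the dimension of $\sum_{n\in\mathcal E}X_n^J$. Every pivot $r$ of the image has $\xi_r(J)=1$ and $g_r\cap\mathcal E\ne\emptyset$. The contributions of the $Y_n$ in (10) cancel on average, so
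$$\begin{aligned}\frac{f(E)}E-\frac{f(T)}T&=\mathbb E\Big[\frac1E\dim\sum_{n\in\mathcal E}X_n^J-\frac1T\dim O_J\Big]\\&\le\sum_r\mathbb E\Big[\xi_r(J)\Big(\frac{\mathbf 1[g_r\cap\mathcal E\neq\emptyset]}E-\frac1T\Big)\Big]=\sum_r\mu(\xi_r),\end{aligned}\tag{12}$$
where, for $w\ge1$,
$$\varphi(w)=\frac1E\Big(1-\binom{T-w}{E}\Big/\binom TE\Big)-\frac1T .$$
We have $\varphi(1)=0$. The increments $\varphi(w+1)-\varphi(w)=\binom{T-w-1}{E-1}/\big(E\binom TE\big)$ are nonnegative, nonincreasing and positive at $w=1$, as Lemma 6 requires. Finally, $\mu(\xi^*)=q_E/E-q_T/T$, so Lemma 6 gives $\mu(\xi_r)\le\kappa\,\nu(\xi_r)$. Combining this with (11) and (12) proves (6). ∎

### C. From ranks to additive schemes

We reduce to uniform distributions on subgroups. The extremality of subgroups is known from Brascamp–Lieb inequalities on finite abelian groups [15]. We include a short proof by the doubling argument, as in [16].

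Inequality (5) is linear in $f$, so we may fix the values of $\mathcal Q$ and $W_{[1:j]}$. Work over the prime field. The answers are $A=U+\mathbf MS$, where $U$ is independent of $S$. After subtracting a constant, we may assume that $0$ is a possible value of $U$.

Let $\mathcal Z$ be the image of $\mathbf M$, and let $\pi_{\mathcal S}$ be the projection onto the databases in $\mathcal S$. By system-privacy, the coset $\pi_{\mathcal E}(U+\mathcal Z)$ is constant. So $U$ lies in the subspace
$$V'=\{v:\pi_{\mathcal E}v\in\pi_{\mathcal E}\mathcal Z\text{ for all }|\mathcal E|=E\}.$$
Regard $U$ as an element of $V'/\mathcal Z$, and put $P_{\mathcal S}U=\pi_{\mathcal S}U\bmod\pi_{\mathcal S}\mathcal Z$. Then
$$H(A_{\mathcal S})=\log|\pi_{\mathcal S}\mathcal Z|+H(P_{\mathcal S}U),$$
and the last term vanishes when $|\mathcal S|=E$. It therefore suffices to prove (5) for a law on $V'/\mathcal Z$ that minimizes
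$$\Phi(U)=\binom NT^{-1}\sum_{|\mathcal T|=T}H(P_{\mathcal T}U)-\beta H(U).$$

By compactness, there is a minimizer $U$ of largest entropy. Let $U'$ be an independent copy. For every homomorphism $P$,
$$2H(PU)=H(PU,PU')\ge H(P(U+U'))+H(PU\mid U+U'),$$
with equality when $P$ is the identity. So $2\Phi(U)$ is at least $\Phi(U+U')$ plus the average of $\Phi$ over the conditional laws of $U$ given $U+U'$. Both terms are at least $\Phi(U)$, so $U+U'$ is also a minimizer.

It follows that $H(U+U')\le H(U)$, that is, $U+U'$ is independent of $U'$. The law of $U$ is then invariant under translation by differences of its values. So $U$ is uniform on a coset of a subspace.

For this law, $A$ is, up to a constant, a linear function of the keys and an independent uniform vector. Let $X_n$ be the row space that defines $A_n$. The equality $H(A_{\mathcal E})=\log|\pi_{\mathcal E}\mathcal Z|$ says that $\tau$ is injective on $X_{\mathcal E}$. Lemma 7 now gives (5), which completes the converse of Theorem 3. ∎

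## VI. Inner Bound

The scheme has two layers. The first uses generic precoding of the keys, as in [8], to deliver linear combinations of the messages securely. The second cancels undesired messages with side information, following [3] and [5].

### A. Example: $N=3$ databases, $K=2$ files, $T=2$, $E=1$, $G=2$

Suppose that two databases sharing a key symbol $S$ return $\psi W+S$ and $(\psi+\phi)W+S$, where $\psi$ is a uniform row vector. Their difference gives the user $\phi W$. Each answer alone is uniform, and only this pair can learn $\phi$.

Let each message have 9 symbols. Let $x_{[1:9]}$ and $y_{[1:9]}$ be independent, uniformly chosen invertible linear transforms of the desired and the undesired message. With fresh $\psi$ and $S$ for each entry, the user obtains the following.

| Pair $\{1,2\}$ | Pair $\{1,3\}$ | Pair $\{2,3\}$ |
|---|---|---|
| $x_1$ | $x_2$ | $x_3$ |
| $y_1$ | $y_2$ | $y_3$ |
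| $x_4+y_2$ | $x_5+y_3$ | $x_6+y_1$ |
| $x_7+y_3$ | $x_8+y_1$ | $x_9+y_2$ |

The second row cancels the interference. Each pair sees three random linearly independent combinations of each message. Listing the first two rows by message index makes this view independent of the demand. The rate is $9/24=3/8=R(\beta)$, compared with $4/9$ for a global key.

### B. A secure block

Let $\mathbb F$ be a sufficiently large finite field, and let $\alpha=q_E\binom NG$ be the number of groups meeting an $E$-set. In one *block*, each group uses $E$ fresh uniform key symbols and each database sends $\alpha$ symbols. Database $n$ adds the mask $\sum_{g\ni n}\mathbf M_{n,g}S_g$, where $\mathbf M_{n,g}\in\mathbb F^{\alpha\times E}$.

For an $E$-set $\mathcal E$, the map from the keys of groups meeting $\mathcal E$ to the masks on $\mathcal E$ is an $E\alpha\times E\alpha$ matrix. We claim that all these matrices can be made invertible. Place the real number $1/(\alpha|g\cap\mathcal E|)$ in every entry of each $\mathbf M_{n,g}$ with $n\in g\cap\mathcal E$. The columns sum to $1$, and by symmetry so do the rows. By Birkhoff's theorem, the allowed entries contain a perfect matching. Thus the determinant is a nonzero polynomial in these entries, and over a large field all $\binom NE$ determinants can be made nonzero at once.

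Let $\mathcal Z\subset V=\mathbb F^{N\alpha}$ be the space of masks. If a mask vanishes on a set $\mathcal S$ of size $t\ge E$, then all keys of groups meeting $\mathcal S$ vanish. Hence $\dim\pi_{\mathcal S}\mathcal Z=Eq_t\binom NG$. It follows that $V/\mathcal Z$ has dimension
$$a=\binom NG(Nq_E-E)=C_1N\alpha .$$
For $|\mathcal T|=T$, let $P_{\mathcal T}:V/\mathcal Z\to\pi_{\mathcal T}V/\pi_{\mathcal T}\mathcal Z$ be the induced surjection. It is zero if $T\le E$. If $T>E$, its rank is
$$b=\binom NG(Tq_E-Eq_T)=\beta a .$$

Identify $V/\mathcal Z$ with $\mathbb F^a$. To obtain $\boldsymbol\Phi W$, where $\boldsymbol\Phi$ is a matrix with $a$ rows, the user lifts each column of $\boldsymbol\Phi$ independently and uniformly to $V$. Each database receives its own $\alpha$ rows of the lifted matrix, applies them to $W$ and adds its mask. The block has three properties.

1. Reducing the answers modulo $\mathcal Z$ gives $\boldsymbol\Phi W$.
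2. Given the messages and queries, any $E$ answers are uniform.
3. The law of the queries to $\mathcal T$ depends only on $P_{\mathcal T}\boldsymbol\Phi$.

If $E\ge T$, one block privately retrieves a message of $a$ symbols at rate $C_1$. If $T=N$, then $K$ blocks retrieve all messages, at rate $C_1/K=R(\beta)$. In every block the keys amount to a fraction $1-C_1$ of the download, which gives the stated secrecy rates. This completes the proof of Theorem 1.

### C. For arbitrary $N$, $K$, $G$ and $E<T<N$

Here $0<b<a$. Choose matrices $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_a\in\mathbb F^{a\times ab}$ such that the following $ab\times ab$ matrices are invertible:

- (i) the stack of $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_b$;
- (ii) for each $T$-set $\mathcal T$, the stack of $P_{\mathcal T}\boldsymbol\Gamma_1,\dots,P_{\mathcal T}\boldsymbol\Gamma_a$.

Each determinant is a nonzero polynomial, since $P_{\mathcal T}$ is onto. So such matrices exist over a large field.

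Let each message have $(a-b)a^K$ symbols. The user draws independent uniform invertible matrices $\mathbf U_1,\dots,\mathbf U_K$ of that size. The blocks are indexed by
$$\mathbf i=(i_1,\dots,i_K)\in[1:a]^K\setminus[1:b]^K,$$
and message $j$ appears in block $\mathbf i$ when $i_j>b$.

Suppose that $W_k$ is desired, and let $\mathbf i'$ denote $\mathbf i$ with coordinate $k$ deleted. Split $\mathbf U_kW_k$ into vectors $x_k(\mathbf i)$ of length $a$, one for each $\mathbf i$ with $i_k>b$. For $j\ne k$, take disjoint subvectors $x_j(\mathbf i')$ of $\mathbf U_jW_j$ of length $ab$, one for each $\mathbf i'$ with $i_j>b$. These use $(a-b)a^{K-1}b$ symbols, so there are enough. In block $\mathbf i$, the user obtains
$$\mathbf 1[i_k>b]\,x_k(\mathbf i)+\boldsymbol\Gamma_{i_k}\sum_{j\ne k:\ i_j>b}x_j(\mathbf i').\tag{13}$$

**Correctness:** Fix $\mathbf i'$. If the sum in (13) is nonempty, the blocks with $i_k\in[1:b]$ are present, and they determine the sum by (i). Subtracting it from the other blocks gives every $x_k(\mathbf i)$, and hence $W_k$.

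**User-privacy:** By property 3, it suffices to consider the coefficients of (13) after applying $P_{\mathcal T}$. The coefficient of $W_j$ is zero when $i_j\le b$. Stacking the remaining coefficients in a fixed order gives $\mathbf B_j\mathbf U_j$, where $\mathbf B_j$ is deterministic and has $(a-b)a^{K-1}b$ rows. It has full row rank, by surjectivity of $P_{\mathcal T}$ if $j=k$ and by (ii) if $j\neq k$. So the matrices $\mathbf B_j\mathbf U_j$ are independent and uniform among matrices of full row rank, whatever $k$ is.

**System-privacy:** Every block uses fresh keys and satisfies property 2.

The rate is
$$\frac{(a-b)a^K}{(a^K-b^K)N\alpha}=C_1\frac{1-\beta}{1-\beta^K}=R(\beta),$$
and the secrecy rate is $(1-C_1)/R(\beta)$. This completes the proof of Theorem 3. ∎

## VII. A Non-Additive Scheme for Unequal Lengths

For the parameters of Theorem 4, $C_1=\frac12$ and $\beta=\frac13$. So (2) gives $D\ge(\frac{266}3-o(1))m$ for additive schemes. We beat this bound by letting the coefficients of the keys depend on a message.

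### A. A block over $\mathbb F_4$

Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$, and number the databases $0,1,2$. Let $B_l$ be a fresh key bit shared by the two databases other than $l$.

The user chooses three functions $\gamma,\sigma,d$ of the stored data, with values in $\mathbb F_4$ and with $\gamma$ never zero. It also draws a uniformly random function $z$ of the stored data. Database $n$ receives the tables of $\gamma$ and $\psi_n=\sigma+\omega^{2n}z+\omega^nd$. It evaluates them on the data and returns
$$A_n=\psi_n+\gamma\sum_{l\ne n}\omega^lB_l .$$
Each answer is uniform given the data and the queries, so system-privacy holds. The user computes
$$\sum_nA_n=\sigma,\qquad\sum_n\omega^{2n}A_n=d+B\gamma,\tag{14}$$
where $B=B_0+B_1+B_2$ is a uniform bit.

If $\{n,n',l\}=\{0,1,2\}$, then $\psi_n$ is uniform and independent of $(\gamma,\sigma,d)$, and
$$\omega^n\psi_n+\omega^{n'}\psi_{n'}=\omega^{2l}(d+\omega^{2l}\sigma).$$
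So each pair of databases learns only the functions $\gamma$ and $d+c\sigma$, for a constant $c\in\mathbb F_4^*$ determined by the pair.

### B. The scheme

Consider the nine-point set
$$\Omega=\{(s,e)\in\mathbb F_4^2:\ e+s\ne0,\ e+\omega s\ne0\}.$$
For $(s,e)\in\Omega$, put $\gamma_0(s,e)=\omega^2s$ if $s\ne0$, and $\gamma_0(0,e)=\omega e$. The map $(s,e)\mapsto(s,e+\gamma_0(s,e))$ permutes $\Omega$. Indeed, for $s\ne0$ it swaps the two allowed values $e\in\{0,\omega^2s\}$, and for $s=0$ it multiplies $e$ by $\omega^2$.

One use of the scheme takes an input $v\in\mathbb F_4^4$ from $W_1$ and an input $(s,e)\in\Omega$ from $W_2$. The user draws a uniform ordered basis $\ell_1,\dots,\ell_4$ of the linear forms in $v$, and an independent uniform $\lambda\in\mathbb F_4^*$. It runs two blocks with the following choices of $(\gamma,\sigma,d)$, and downloads 12 bits.

| Desired | First block | Second block |
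|---|---|---|
| $W_1$ | $(\gamma_0,\ \ell_3,\ \ell_1+e+\lambda s)$ | $(1,\ \ell_4,\ \ell_2)$ |
| $W_2$ | $(\gamma_0,\ \lambda s,\ \ell_1+e)$ | $(1,\ \ell_1,\ \ell_2)$ |

**User-privacy:** The functions $\gamma$ do not depend on the demand. In the two cases, a pair with constant $c$ also sees
$$(\ell_1+c\ell_3+e+\lambda s,\ \ \ell_2+c\ell_4)\qquad\text{or}\qquad(\ell_1+e+c\lambda s,\ \ \ell_2+c\ell_1).$$
Both have the law of $(\ell+e+\lambda s,\ \ell')$, where $(\ell,\ell')$ is a uniform pair of linearly independent forms, independent of $\lambda$.

**Information per use:** Let $v$ and $(s,e)$ be independent and uniform. Then $(s,e+B\gamma_0)$ is also uniform on $\Omega$. All mutual informations below are conditional on the queries.

When $W_2$ is desired, the second block reveals $\ell_1(v)$ by (14). The first block then reveals $(s,e+B\gamma_0)$. Its mutual information with $(s,e)$ is
$$I_2=\log9-1>2.1699 .$$

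When $W_1$ is desired, the user obtains
$$\ell_3(v),\qquad\ell_4(v),\qquad\ell_2(v)+B',\qquad\ell_1(v)+(e+B\gamma_0+\lambda s),$$
where $B'$ is an independent uniform bit. The last noise term has the law of $e+\lambda s$. For $\lambda\in\{1,\omega\}$, this is uniform on $\mathbb F_4^*$ and has entropy $\log 3$. For $\lambda=\omega^2$, its probabilities are $(\frac13,\frac29,\frac29,\frac29)$ and its entropy is $\frac53\log3-\frac23$. The mutual information with $v$ is therefore
$$I_1=7-\frac13\Big(2\log3+\frac53\log3-\frac23\Big)=\frac{65-11\log3}9>5.2850 .$$
Thus
$$3I_1+I_2=18+\tfrac13\log\tfrac{256}{243},$$
whereas (2) allows only $18$ for 12 downloaded bits.

**Correctness:** Use the scheme $t=\lceil7.38m\rceil$ times, with independent queries and fresh keys. Encode $W_1$ and $W_2$ by independent random codebooks with i.i.d. uniform entries in $\mathbb F_4^4$ and $\Omega$, respectively. Averaged over the codebook of the undesired message, the channel from the desired input to the user is memoryless.

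We have $tI_1>39.003\,m$ and $tI_2>16.01\,m$. By Shannon's random coding theorem [12], the sum of the two average error probabilities tends to zero. Some fixed pair of codebooks does at least as well. Both privacy constraints hold exactly for every pair of codebooks. The download is $12t\le88.56\,m+12$, which proves Theorem 4. ∎
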